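\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amsfonts,amsthm}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\mv{{\sc mv-bandit}}
\def\ssat{{\sc gap-ssat}}
\def\Jp{J_{\pi}}
\def\Vp{V_{\pi}}
\def\qed{\hspace{5pt}{\bf q.e.d.}}
\def\pf{\noindent{\bf Proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Mean-Variance Optimization in Multi-Armed Bandits Is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the mean and the variance of the total reward in finite horizon multi-armed bandits, where each arm is a Markov decision process that stays frozen while inactive. We show that index policies are not optimal, and that mean-variance optimization is strongly PSPACE-complete even when the arms are Markov chains that end after two steps. Our main result is that, for arms with actions, approximating the least variance within any constant factor is PSPACE-hard. This holds with rewards bounded by an absolute constant, and on instances whose expected reward is maximized by an index policy. The same construction shows that, unless P=PSPACE, there is no polynomial time approximation scheme for the finite horizon expected reward or conditional value-at-risk, even with rewards in $\{0,1\}$.
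\end{abstract}

\noindent
{\bf keywords}: multi-armed bandits; index policies; risk; complexity theory.

\section{Introduction}

In a multi-armed bandit problem, a decision maker repeatedly selects one of several independent Markov processes, the arms, and advances it by one step. The joint state space is exponentially large. Nevertheless, when the arms are Markov chains, the expected discounted reward is maximized by assigning an index to each state of each arm and always activating an arm of largest index (Gittins, 1979). In this paper, we ask how much of this simplification survives when the decision maker also cares about the variance of the total reward.

For a single Markov decision process (MDP), Mannor and Tsitsiklis (2011) showed that mean-variance optimization is NP-hard, but can be approximated in time polynomial in the size of the rewards and the inverse accuracy. Piribauer, Sankur, and Baier (2022) proved PSPACE-hardness for a variance-penalized version, again with exponentially large rewards. The first research direction proposed by Mannor and Tsitsiklis concerns bandits whose arms are MDPs. They ask whether hardness persists for this structure, and whether some kind of index policy exists.

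There is some reason for optimism. Index rules extend to exponential utility functions (Denardo, Park, \& Rothblum, 2007) and, under a dominance condition, to arms with actions, known as superprocesses (Whittle, 1980). The finite horizon expected reward can be approximated within a constant factor, even for superprocesses (Gupta, Krishnaswamy, Molinaro, \& Ravi, 2011; Ma, 2018). Several related problems in which an abandoned item is never resumed admit approximation schemes, sometimes at the price of a slightly larger budget (Bhalgat, Goel, \& Khanna, 2011; Fu, Li, \& Xu, 2018). Index rules also appear in work on mean-variance regret (Sani, Lazaric, \& Munos, 2012; Vakili \& Zhao, 2016), which deals with a different quantity, the empirical variance of the one-step rewards.

The closest negative results are the following. Papadimitriou and Tsitsiklis (1999) proved PSPACE-hardness for \emph{restless} bandits, in which inactive arms also move, so that all arms share a clock. Dean, Goemans, and Vondr\'ak (2004) proved PSPACE-hardness of exact questions about the stochastic knapsack problem, by encoding information in the digits of large numbers. Fu, Li, and Liu (2023) proved NP-hardness of exact optimization for a search problem with controlled arms, which still has an approximation scheme. None of these results rules out accurate approximations when inactive arms are frozen and rewards are small.

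We answer the questions of Mannor and Tsitsiklis as follows. Index policies are not optimal (Theorem \ref{th:index}). For Markov chain arms, the problem is PSPACE-complete, and remains hard with small rewards and inverse polynomial accuracy (Theorem \ref{th:chain}). For MDP arms, it is PSPACE-hard at \emph{constant} accuracy (Theorem \ref{th:main}). In both hardness results the risk-neutral problem is trivial, so the variance is the only source of difficulty. When the horizon is binding, the same method rules out an approximation scheme even for the expected reward (Theorem \ref{th:all}).

The obstacle to hardness at constant accuracy is that the arms cannot observe one another, have no common clock, and interact only through a total that matters to a bounded number of digits. We overcome it by making the \emph{policy} carry messages between the arms, and by designing the arms so that an altered or mistimed message leaves a lasting trace. We draw on the probabilistically checkable debates of Condon, Feigenbaum, Lund, and Shor (1997), and on the interactive authentication of Gemmell and Naor (1993) and Naor, Segev, and Smith (2008). We also borrow two ideas from distributed computing: synchronization by local handshakes (Awerbuch, 1985), and the use of expanders to tolerate faulty processors (Dwork, Peleg, Pippenger, \& Upfal, 1988).

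Section \ref{s:model} sets up the model, and Section \ref{s:comp} deals with index policies. Section \ref{s:compl} treats Markov chain arms. Section \ref{s:approx} contains the main construction, and Section \ref{s:concl} lists some questions that remain open.

\section{The Model}\label{s:model}

This section introduces the processes, the policies, and the computational problems under study.

\subsection{Bandit Processes}

A \emph{bandit} consists of a horizon $T$, written in unary, and a finite list of arms. Each arm has:
\begin{itemize}
\item[(a)] a finite set of states, including an initial state;
\item[(b)] a finite nonempty set of actions at each state;
\item[(c)] for each state and action, an explicitly listed rational probability distribution over pairs consisting of an integer reward and a next state.
\end{itemize}
At each time $t=0,\ldots,T-1$, the decision maker \emph{activates} one arm and chooses one of its available actions. That arm produces a reward and makes a transition, using fresh randomness. The other arms do not move. We write $W_t$ for the sum of the first $t$ rewards, and $K$ for the largest absolute value of a reward.

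An arm is a \emph{Markov chain} if it has one action at each state. A \emph{terminal} state is absorbing and pays zero. In our constructions, unspecified rewards are zero, and an arm enters a terminal state when its description ends. From Section \ref{s:compl} on, every bandit includes an arm that starts in a terminal state, so the decision maker can always idle. The \emph{cost} of a transition is the negative of its reward.

\subsection{Policies}

A \emph{policy} chooses the arm and the action on the basis of the entire history, possibly at random. An \emph{index policy} is given by a real function $I(i,s,t,w)$. At time $t$, it activates an arm $i$ that maximizes $I(i,S^i_t,t,W_t)$, where $S^i_t$ is the state of arm $i$, with ties broken in a fixed order. Its action is a function of the same four arguments. This is more liberal than the usual definition: the index may use the time and the cumulative reward, and $I$ may be tailored to the whole instance.

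\subsection{Performance Criteria}

For a policy $\pi$, let $\Jp=\E_\pi[W_T]$ and $\Vp=\var_\pi(W_T)$.

\medskip\noindent
{\bf Problem \mv:} The input is a bandit and two rationals $\lambda$ and $v$. Decide whether some policy satisfies $\Jp\ge\lambda$ and $\Vp\le v$.
\medskip

Let $v^*(\lambda)$ be the least variance among policies with $\Jp\geq\lambda$. Following Mannor and Tsitsiklis (2011), an \emph{$(\epsilon,\nu)$-approximation} at $\lambda$ is a value between $v^*(\lambda-\nu)-\epsilon$ and $v^*(\lambda+\nu)+\epsilon$. For a single MDP, and hence for any fixed number of arms, their algorithm finds one in time polynomial in the instance size, $K$, $1/\epsilon$, and $1/\nu$.

\section{Comparison of Policy Classes}\label{s:comp}

We begin with a small example. As in the argument of Banks and Sundaram (1994) for switching costs, the point is that the correct ranking of two arms can depend on something outside them.

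\begin{theorem}\label{th:index}
There is a ``yes'' instance of \mv, with three Markov chain arms, in which no index policy, and no random mixture of index policies, is feasible.
\end{theorem}

\pf Let $T=3$, $\lambda=10$, and $v=0$. Arm 1 pays 9 or 10, with equal probability, on its first activation. Arm 2 pays 8 or 10 in the same way. The first activation of arm 3 pays nothing and leads to a uniformly random state $c\in\{1,2\}$. Its second activation pays $c$.

A feasible policy activates arm 3 and then arm $c$. If the latter pays 10, the policy activates it again, and otherwise it activates arm 3. In all cases $W_3=10$.

Now consider any feasible deterministic policy. Suppose that it starts with arm 1 or 2. After the lower of the two outcomes, the last two steps must yield a sure positive amount. This is impossible, because the only rewards obtainable in two steps are random, and neither can be compensated afterwards. So the policy starts with arm 3.

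If it activates arm 3 again, it can reach 10 only through a random reward at the last step. So it activates arm 1 or 2 at time 1. The last step can add only $0$ or $c$ with certainty. The two outcomes of the arm chosen at time 1 must therefore differ by $c$, which means that this is arm $c$. An index policy cannot behave in this way, since the indices of arms 1 and 2 at time 1 do not depend on $c$. Finally, if a mixture makes $W_3$ equal to a constant, so does one of its components.\qed

\section{Complexity Results}\label{s:compl}

Theorem \ref{th:index} leaves room for more elaborate indices, and for efficient algorithms of other kinds. We now show that these are unlikely to exist.

All our reductions start from the following game. There are $n$ Boolean variables, each declared \emph{existential} or \emph{random}, and $m$ constraints, each involving at most $q$ variables. The variables are set in the order $1,\ldots,n$. A random variable is set by a fair coin. An existential variable is set by a player who sees all earlier values.

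Condon et al.\ (1997) proved that every language in PSPACE has a debate against a random opponent that can be checked with logarithmically many coins and a constant number of queries. Taking one constraint for each sequence of the checker's coins gives the following form of their theorem.

\medskip\noindent
{\bf Problem \ssat:} \emph{There are constants $q\ge2$ and $\gamma\in(0,1)$ for which it is PSPACE-hard to distinguish between ``yes'' instances, in which some strategy always satisfies all constraints, and ``no'' instances, in which every strategy violates an expected fraction of at least $\gamma$ of them.}
\medskip

We may assume that $1/\gamma$ is an integer and $n\geq 2$. The bound for ``no'' instances also holds for randomized strategies, by averaging.

Our first proposition turns the probability of incurring an exact cost into a variance. For $s\in[0,1]$, let
$$\varphi(s)=\mu(1-\mu),\qquad\mbox{where }\mu=(1-s)/4.$$
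The function $\varphi$ is decreasing, with $|\varphi'|\ge1/8$.

\begin{proposition}\label{pr:anchor}
Consider arms with nonpositive rewards, and a positive integer $\Delta$. Add an \emph{anchor} arm, whose first activation pays $2\Delta$ with probability $1/4$, and $\Delta$ otherwise.
\begin{itemize}
\item[(a)] Suppose that some policy for the original arms, with horizon $T-1$, always has total cost $\Delta$ or $\Delta-1$, the former with probability at least $s$. Then some policy for the enlarged bandit has $\Jp\ge\Delta$ and $\Vp\le\varphi(s)$.
\item[(b)] Suppose that for every horizon and every policy for the original arms, the total cost equals $\Delta$ with probability at most $s$. Then every policy for the enlarged bandit with $\Jp\ge\Delta-1/2$ has $\Vp\ge\varphi(s)$.
\end{itemize}
\end{proposition}

\pf Let $X=W_T-\Delta$ and $\mu=(1-s)/4$.
\begin{itemize}
\item[(a)] Activate the anchor. If it pays $\Delta$, idle. Otherwise, run the given policy. Then $X\in\{0,1\}$ and $\P(X=1)\le\mu$.

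\item[(b)] Think of the anchor's reward as drawn in advance. If it is $\Delta$, then $X\le0$. If it is $2\Delta$, then $X=0$ requires a total cost of exactly $\Delta$ on the other arms. Hence $\P(X>0)\le1/4$ and $\P(X\ne0)\ge\mu$.

Let $y=\E[X^2]$. Since $X$ is an integer, we have $y\ge\mu$ and $|\E[X]|\le y$. If $y\le1/2$, it follows that $\Vp\ge y-y^2\ge\mu-\mu^2$. Suppose instead that $y>1/2$. The mean constraint and the Cauchy--Schwarz inequality give $-1/2\le\E[X]\le\sqrt y/2$. Thus $\Vp\ge\min\{y-1/4,\,3y/4\}\ge1/4\ge\varphi(s)$.\qed
\end{itemize}

In any such enlarged bandit, the expected reward is maximized by the index policy that always activates the anchor.

\begin{theorem}\label{th:chain}
The problem \mv\ is PSPACE-complete. Moreover, given $\lambda$, $v$, and $\epsilon>0$, it is PSPACE-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some policy has $\Jp\ge\lambda$ and $\Vp\le v$;
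\item[(ii)] every policy with $\Jp\ge\lambda-1/2$ has $\Vp\ge v+\epsilon$.
\end{itemize}
This holds even if all numerators and denominators are written in unary, every arm is a Markov chain that terminates within two activations, and an index policy maximizes the expected reward.
\end{theorem}

\pf \emph{Membership.} The achievable pairs $(x,y)=(\E[W_T],\E[W_T^2])$ form the convex hull of the pairs achieved by deterministic policies. The latter have a common denominator of polynomial bit length. A linear function can be maximized over this polygon in polynomial space, by a depth-first evaluation of the dynamic programming recursion. We can therefore test whether a point lies in the polygon, by enumerating all inequalities of a suitable polynomial bit length. The concave function $y-x^2$ attains its minimum over the part of the polygon with $x\ge\lambda$ at a vertex of that part. Such a vertex has polynomial bit length, and can be found by enumeration.

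\emph{A clique game.} Take an instance of \ssat, and let
$$k=n+m,\qquad D=5k^3+\binom k2+1,\qquad B=\frac{16D}{\gamma},\qquad p=\frac{\gamma}{16D^2}.$$
We define a collection of \emph{boxes}. Opening a box reveals a uniformly random outcome in $\{1,\ldots,B\}$. A \emph{vertex} is a pair consisting of a box and one of its outcomes.

For each variable $j$ there are boxes $(j,r,x)$, with $r\in\{1,\ldots,B\}$ and $x\in\{0,1\}$. A vertex of such a box assigns to variable $j$ the value $x$ if $j$ is existential, and the parity of the outcome if $j$ is random. For each constraint there is one box for every satisfying assignment of its variables, and the vertices of that box make this assignment. Two vertices are joined by an edge unless one of the following holds:
\begin{itemize}
\item they belong to the same variable or to the same constraint;
\item they assign different values to some variable;
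\item one belongs to a box $(j,r,x)$, and the other belongs to variable $j-1$ and has an outcome other than $r$.
\end{itemize}

Suppose that up to $k$ boxes are opened adaptively. In a ``yes'' instance, we can always reveal a clique of size $k$. We open one box per variable, in order, copying the previous outcome into $r$ and following the winning strategy. We then open the appropriate box for each constraint.

In a ``no'' instance, a clique of size $k$ is revealed with probability at most $1-\gamma/2$. To see this, note that a clique requires exactly one box per variable and per constraint. Suppose that the first box for variable $j$ is opened before the first box for variable $j-1$. Then the two resulting vertices are adjacent with probability at most $1/B$. On the other hand, as long as variable boxes are opened in the order $1,2,\ldots,n$, a randomized \ssat\ strategy can imitate the process, drawing each outcome of a random variable with the parity given by the game's coin. That strategy satisfies all constraints with probability at most $1-\gamma$. The total is at most $1-\gamma+n/B\le1-\gamma/2$.

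\emph{The arms.} Number the vertices $1,\ldots,N$, and let
$$g(u)=4N^3+2Nu^2+u,\qquad Q=30N^3,\qquad \Delta=DQ+1.$$
We have $4N^3<g(u)\le7N^3$. The sum $g(u)+g(u')$ determines $u+u'$, by reduction modulo $2N$. It then determines $u^2+u'^2$, and hence $\{u,u'\}$. The arms are as follows.
\begin{itemize}
\item[(a)] There is an arm for each box. Its first activation costs $k^2Q$ and reveals a vertex $u$. Its second activation costs $2k^3Q+2g(u)$.
\item[(b)] There is an arm for each edge $\{u,u'\}$. Its first activation costs $Q$. The arm then becomes \emph{live} with probability $p$, and terminates otherwise. The second activation of a live arm costs $Q+1-2g(u)-2g(u')$, which is positive.
\item[(c)] There is a filler arm, whose first activation costs $(4k^3+1)Q$.
\end{itemize}

In a ``yes'' instance, reveal a clique and activate each of its edges once. If some edge becomes live, activate that edge and the boxes of its two endpoints a second time. The total cost is then $\Delta$. Otherwise, activate the filler, for a total cost of $\Delta-1$. The first case has probability at least $p\binom k2-D^2p^2$, which equals
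$$s_1=p\binom k2-\frac{p\gamma}{16}.$$

Now take a ``no'' instance, and any history with total cost $\Delta$. At most $D$ edge arms have been activated, and at most two boxes have been activated twice. Since $\Delta$ is odd, some live edge $\{u,u'\}$ has been activated twice. Suppose that it is the only live edge. Reducing the cost modulo $Q>28N^3$, we find that $g(u)+g(u')$ equals the sum of $g$ over the vertices whose boxes were activated twice. These vertices must be exactly $u$ and $u'$. Their second activations cost more than $4k^3Q$, which leaves too little to open $k+1$ boxes.

Thus a total cost of $\Delta$ requires one of three events, each concerning the first $D$ edge arms to be activated.
\begin{itemize}
\item Two of them become live. This has probability at most $D^2p^2=p\gamma/16$.
\item One of them becomes live, and one of its endpoints is revealed afterwards. This has probability at most $2Dp/B=p\gamma/8$.
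\item One of them becomes live at a time when both its endpoints are among the first $k$ revealed vertices. This has probability at most $p$ times the expected number of edges among those vertices, hence at most $p\big(\binom k2-\gamma/2\big)$.
\end{itemize}
The three bounds add up to $s_1-p\gamma/4$. We now apply Proposition \ref{pr:anchor}, with $T$ equal to twice the total number of arms. This gives the theorem, with $\lambda=\Delta$, $v=\varphi(s_1)$, and $\epsilon=p\gamma/32$. All numbers involved are polynomially bounded.\qed

\medskip
An $(\epsilon/3,1/4)$-approximation at $\lambda-1/4$ distinguishes the two cases. So, unless P=PSPACE, the pseudopolynomial approximation algorithm for a single MDP has no counterpart for bandits.

The theorem also limits policies that are hard to find but easy to execute. Suppose that in case (i) there were always a policy, given by a circuit of polynomial size, with $\Jp\ge\lambda-1/4$ and $\Vp\le v+\epsilon/2$. We could guess this circuit and estimate its mean and variance by polynomially many simulations. This would place PSPACE in the class MA, and collapse the polynomial hierarchy. The argument covers any notion of index that yields such circuits, however long it takes to compute the indices.

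\section{Hardness of Approximation}\label{s:approx}

The preceding reduction compares the names of vertices through the low-order digits of the total cost. Its gap therefore vanishes relative to the size of the rewards. In this section we obtain a constant gap.

The construction has three parts. Section \ref{s:exch} describes how two arms can compare strings. Section \ref{s:sync} uses this to make a network of arms play \ssat\ in the correct order. Section \ref{s:audit} reduces the verification of that play to a comparison of two 12-bit numbers. Rewards are introduced only in Sections \ref{s:var} and \ref{s:other}.

\subsection{Messages Between Two Arms}\label{s:exch}

An \emph{exchange} is specified by word lengths $\ell_0,\ldots,\ell_R$, where each $\ell_t$ equals $\ell_{t-1}$ or $\ell_{t-1}/2$. It involves two arms, each of which starts with a triple of $\ell_0$-bit words in its state.

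Each arm performs rounds $1,\ldots,R$, using one activation per round. In round $t$, it cuts its triple $x$ into $\ell_t$-bit pieces. It reads these as the coefficients, constant term first, of a polynomial $f_x$ of degree at most 5 over the field with $2^{\ell_t}$ elements. It then replaces $x$ by
$$\big(h,\ f_x(h),\ \mbox{the first $\ell_t$ bits of $x$}\big).$$
For one arm, the \emph{sender} of that round, $h$ is a uniformly random field element. For the other, the \emph{receiver}, $h$ is the action chosen by the policy. The two roles alternate from one round to the next.

If the initial triples are equal, the policy can keep them equal by always activating the sender first and passing its value of $h$ to the receiver. A policy is also free to pass other values, or to run one arm far ahead of the other. The next proposition limits what this can achieve. It is a variant of the authentication protocols of Gemmell and Naor (1993) and Naor et al.\ (2008), with the policy as the adversary.

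Let $x_t$ and $y_t$ be the two triples after round $t$. An event that mentions them is understood to require that both exist.

\begin{proposition}\label{pr:exch}
The following bounds hold under any policy, conditionally on any history in which at least one of the two arms has not performed round 1. The initial triples may be determined adaptively.
\begin{itemize}
\item[(a)] The probability that the receiver performs round $t$ before the sender does, and yet $x_t=y_t$, is at most $2^{-\ell_t}$.
\item[(b)] For $t\ge2$, the probability that $x_{t-1}\ne y_{t-1}$ and $x_t=y_t$ is at most $6\cdot2^{-\ell_t}$.
\end{itemize}
\end{proposition}

\pf For part (a), the sender must draw a value of $h$ that has already been fixed.

For part (b), let $x$ denote the triples of the sender of round $t$. Suppose that $y_{t-1}$ exists when this arm performs round $t$. Then $f_{x_{t-1}}$ and $f_{y_{t-1}}$ are fixed, distinct polynomials, and $x_t=y_t$ requires the random $h$ to be one of at most five roots of their difference.

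Suppose instead that $y_{t-1}$ is created later. Its first word is uniformly random, because the second arm is the sender of round $t-1$. Equality of the third words of $x_t$ and $y_t$ requires this word to begin with $\ell_t$ bits that are already fixed.

The two cases contribute $5\cdot2^{-\ell_t}$ and $2^{-\ell_t}$. Each draw that we have used is made by one arm after the other has performed round 1. It therefore comes after the conditioning history.\qed

\subsection{Synchronizing the Arms}\label{s:sync}

Fix an instance of \ssat. If we simply assigned one arm to each variable, the policy would look at all the coins before making any choice. We prevent this by running exchanges along the edges of an expander.

There are constants $d\geq1$ and $\alpha\in(0,1]$ such that, for every $n$, one can construct in polynomial time a multigraph on $n$ nodes, of degree at most $d$, in which every set $A$ of at most $n/2$ nodes has at least $\alpha|A|$ outgoing edges (Dinur, 2007, Lemma 2.1). We call its edges \emph{links}, discard any loops, and number its nodes modulo $n$.

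Each node is an arm with the following program.
\begin{itemize}
\item[(a)] The program has $n$ \emph{epochs}. Each epoch has $n$ \emph{phases}, and each phase has $6n$ \emph{ticks}.
\item[(b)] Every link carries one exchange, with $6n^3$ rounds, a fixed word length $\ell$, and all-zero initial triples. In each tick, a node performs one round on each of its links, starting with those on which it is the sender.
\item[(c)] In epoch $e$, node $j+e$ is responsible for variable $j$. Immediately after tick $3n$ of phase $j$, it sets a bit in its state. The bit is an action if $j$ is existential, and a fair coin if $j$ is random.
\item[(d)] At the end of each epoch, a node draws a uniformly random $\ell$-bit \emph{tag}. It thereby \emph{produces a record}, consisting of its name, the epoch number, its bit, its triples, and the tag.
\end{itemize}
A node stores only its position in the program and its current bit, triples, and tag. We will take $\ell=O(\log(nm))$, so that it has polynomially many states and actions. The rotation in (c) ensures that no small set of nodes is always responsible for the most frequently occurring variables.

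We define two kinds of \emph{tests} on the records. For each epoch and each constraint, a \emph{constraint test} checks that the bits in the relevant records of that epoch satisfy the constraint. For each link, a \emph{link test} checks that the last records of its endpoints contain the same triple for that link. We repeat the tests of each kind uniformly, so that the two kinds are equally numerous. By repeating arguments, we also assume that each test reads exactly $q$ records.

\begin{proposition}\label{pr:sync}
There is an absolute constant $\eta\in(0,1)$ such that the following hold whenever $2^\ell/n^3$ exceeds a suitable constant.
\begin{itemize}
\item[(a)] In a ``yes'' instance, some policy always passes all tests. Under this policy, for each epoch, there is a time at which all nodes hold their records for that epoch.
\item[(b)] In a ``no'' instance, every policy that runs all nodes to the end fails an expected fraction of at least $\eta$ of the tests.
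\end{itemize}
\end{proposition}

\pf For part (a), advance all nodes together. In each tick, perform all sending steps, and then all receiving steps with the correct values. In each epoch, follow the winning strategy.

For part (b), we show that few nodes can be out of step unless many link tests fail, and that the remaining nodes play \ssat\ faithfully. Let $f$ and $f'$ be the expected fractions of constraint tests and of link tests that fail.

Call a link \emph{broken} if, in some round, its receiver acts before its sender. Let $F$ be the set of broken links. By Proposition \ref{pr:exch}, the probability that a given link is broken and yet passes its test is at most $7\cdot6n^3\cdot2^{-\ell}$. Hence
\begin{equation}\label{eq:F}
\E|F|\le dn\,\big(f'+42n^32^{-\ell}\big).
\end{equation}
Delete the broken links, and let $A$ be the union of the connected components that have at most $n/2$ nodes. Every link leaving such a component is broken, so that
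\begin{equation}\label{eq:A}
\alpha|A|\le2|F|.
\end{equation}
The nodes outside $A$, if there are any, form one component with more than $n/2$ nodes.

The \emph{counter} of a node is the number of ticks it has completed. The \emph{clock} is the $\lceil n/2\rceil$-th smallest counter. It is nondecreasing, and is determined by the history so far.

Along an unbroken link, the two counters never differ by more than 2. Indeed, a node that has completed tick $t\geq 2$ was the receiver in tick $t$ or $t-1$, so its neighbor has completed tick $t-2$. The counters outside $A$ therefore differ by less than $2n$. Since these nodes form a strict majority, the clock lies between their smallest and largest counters. Each of their counters is thus always within $2n$ of the clock.

Phase $j$ of epoch $e$ begins at the counter value $c_{e,j}=6n\big((e-1)n+j-1\big)$. Call variable $j$ \emph{punctual} in epoch $e$ if it is set while the clock lies in $[c_{e,j},c_{e,j}+6n)$. The responsible node sets it when its own counter equals $c_{e,j}+3n$. Hence the variable is punctual whenever $j+e\notin A$.

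Fix an epoch $e$. We define a randomized strategy for \ssat\ that simulates the network and the policy. At turn $j$, it continues the simulation until the clock reaches $c_{e,j}+6n$.
\begin{itemize}
\item If variable $j$ is random and is set punctually in epoch $e$, the simulation uses the game's coin for it. All other random draws are made privately.
\item If variable $j$ is existential, the strategy plays its simulated value for epoch $e$ if that value has been set by the end of the turn. Otherwise it plays 0.
\end{itemize}
After the last turn, the simulation is completed privately. Whether a coin of the game is used does not depend on the value of that coin, so the simulated history has the correct distribution. The assignment in the game agrees with that of epoch $e$ on all punctual variables.

Let $w_j$ be the fraction of constraints that involve variable $j$, so that $\sum_jw_j\le q$. Let $f_e$ be the expected fraction of constraint tests of epoch $e$ that fail. Since we have a ``no'' instance,
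$$\gamma\le f_e+\E\Big[\sum_{j:\ j+e\in A}w_j\Big].$$
The set $A$ does not depend on $e$, and for each $j$ the node $j+e$ ranges over all nodes as $e$ varies. Averaging over $e$, and using Eqs.\ (\ref{eq:F}) and (\ref{eq:A}), we obtain
$$\gamma\le f+\frac qn\,\E|A|\le f+\frac{2qd}{\alpha}\big(f'+42n^32^{-\ell}\big).$$
When $2^\ell/n^3$ is large enough, the last term contributes at most $\gamma/2$. It follows that $(f+f')/2\ge\eta$, where $\eta=\alpha\gamma/(8qd)$.\qed

\subsection{Random Audits}\label{s:audit}

We would now like to check one random test. No single arm can be trusted to select it, because the policy could activate that arm first and prepare for the selected test alone. Instead, each test has an arm that selects itself with small probability, after being told the records that it is to check.

Let $M$ be the number of tests, and let $p=\theta/M$, where the integer $\theta$ will be chosen below. We extend the bandit as follows.
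\begin{itemize}
\item[(a)] For each test there is an \emph{auditor} arm. Its first action is a list of $q$ \emph{claims}. These are possible records, with the node names and epoch required by the test, that together pass the test. (If there is no such list, the arm starts in a terminal state.) The auditor then becomes \emph{live} with probability $p$, and terminates otherwise.
\item[(b)] At its next activation, a live auditor is \emph{admitted}. At the following one, it selects one of its $q$ claims uniformly at random.
\item[(c)] A node that has just produced a record has an additional action, by which it leaves its program for good and is \emph{admitted} with that record.
\item[(d)] An admitted arm runs its side of an exchange from the initial triple $(z,0,0)$, where $z$ is its record or its selected claim. Auditors are senders in odd rounds, and nodes in even rounds. The lengths $\ell_0=\ell_1$ equal the least power of 2 that is at least 4 and accommodates a record. The length is then halved in each round, until it reaches 4.
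\end{itemize}
The final triple has 12 bits. We read it as an integer in $\{0,\ldots,\Lambda-1\}$, where $\Lambda=2^{12}$, and call it the \emph{label} of the arm. We say that a \emph{match} occurs if exactly one auditor and exactly one node are admitted, and they obtain the same label.

\begin{proposition}\label{pr:audit}
For every $\rho\ge1$ there is a constant $\delta>0$, with $\rho\delta\leq 1$, and a choice of parameters for which the construction takes polynomial time and has the following properties.
\begin{itemize}
\item[(a)] In a ``yes'' instance, some policy produces a match with probability at least $1-\delta$, and otherwise admits no arm.
\item[(b)] In a ``no'' instance, for every policy and every horizon, the probability of no match is at least $\rho\delta$.
\end{itemize}
\end{proposition}

\pf Choose $\theta$ so that $e^{\eta\theta}\ge2q\rho$, and let $\delta=e^{-\theta}$. By repeating all tests, we may assume that $M>\theta$ and
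$$(1-p)^{(1-\eta)M}\ge0.9\,e^{-(1-\eta)\theta}.$$
Choose $\ell=O(\log(nm))$ so that Proposition \ref{pr:sync} applies and $Mq2^{-\ell}\le0.04\,\delta/q$. A record has $O(\ell)$ bits, so every arm has polynomial size.

For part (a), follow the policy of Proposition \ref{pr:sync}(a). At the end of each epoch, activate the auditors whose tests read records of that epoch, giving them the true records. As soon as one becomes live, admit it and let it select a claim. Then admit the node named in that claim, and relay their exchange faithfully. The probability that no auditor becomes live is $(1-p)^M\le\delta$.

For part (b), call a claim \emph{true} if it equals a record that has already been produced when the claim is made. Call an auditor \emph{honest} if it is given $q$ true claims. Let $G$ be the event that no honest auditor becomes live.

We first bound $\P(G)$. Let $H$ be the number of honest auditors. Let $\E'$ denote expectation in a modified system, in which an honest auditor never becomes live and everything else is unchanged. Honesty is determined before the auditor's random draw, so comparing the probabilities of individual histories gives $\P(G)=\E'[(1-p)^H]$.

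In the modified system, regard an admitted node as merely paused, and run all node programs to the end after the horizon. This defines a randomized policy for the network of Section \ref{s:sync}. The test of every honest auditor is passed, so Proposition \ref{pr:sync}(b) gives $\E'[H]\le(1-\eta)M$. By Jensen's inequality,
\begin{equation}\label{eq:G}
\P(G)\ge(1-p)^{(1-\eta)M}\ge0.9\,e^{-(1-\eta)\theta}.
\end{equation}

Next, let $Y$ be the event that some claim equals a record produced after the claim was made. A claim names one node and one epoch, and would have to predict the corresponding tag. Thus $\P(Y)\le Mq2^{-\ell}$.

Finally, let $G'$ be the event that no auditor is admitted or that the first admitted auditor is not honest. We have $G\subseteq G'$. If no auditor is admitted, there is no match. Otherwise, condition on a history up to the first admission of an auditor, and suppose that this auditor is not honest. With probability at least $1/q$, it selects a claim that is not true, or never makes its selection. In the latter case there is again no match.

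Condition further on the selection of such a claim. Apply Proposition \ref{pr:exch}(b) to this auditor and to the first node to be admitted. All admitted nodes run the same procedure, so the choice of that node amounts to an adaptive choice of an initial triple. The conditional probability that unequal triples become equal in some round $t\ge2$ is at most
$$6\,(2^{-4}+2^{-8}+2^{-16}+\cdots)<0.4.$$
They cannot become equal in round 1, where the polynomial is the constant $z$. Outside $Y$, the selected claim differs from every record that is ever produced, and so the initial triples are unequal. Combining these facts with Eq.\ (\ref{eq:G}), we conclude that the probability of no match is at least
$$\frac{0.6}{q}\,\P(G')-\P(Y)\ \ge\ \frac{e^{-(1-\eta)\theta}}{2q}\ \ge\ \rho\delta.\qed$$

\subsection{The Least Variance}\label{s:var}

Since labels have a fixed length, a match can be recognized by rewards of fixed size. This gives our main result.

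\begin{theorem}\label{th:main}
There is an absolute constant $\Delta$ with the following property. For every $C>1$, there is a constant $v>0$ for which it is PSPACE-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some policy has $\Jp\ge\Delta$ and $\Vp\le v$;
\item[(ii)] every policy with $\Jp\ge\Delta-1/2$ has $\Vp\ge Cv$.
\end{itemize}
This holds even if $K\le2\Delta$, the total reward never exceeds $2\Delta$, and an index policy maximizes the expected reward.
\end{theorem}

\pf Take the arms of Proposition \ref{pr:audit}, with $\rho=4C/3$. Let $U=4\Lambda$ and $\Delta=4156\,U$. Admission costs $1001\,U$ for an auditor and $1005\,U$ for a node. After obtaining a label $a$, an arm has one more activation. It costs $1025\,U+a$ for an auditor and $1125\,U-a$ for a node. We also add a filler arm, whose first activation costs $\Delta-1$.

We claim that a total cost of $\Delta$ implies a match. The filler cannot have been used, since no transition costs 1. Three charges of the other kinds total less than $\Delta$, and five total more, so there are exactly four. The labels contribute less than $U$ in absolute value, so the multiples of $U$ must add up to $\Delta$. If $x_0,\ldots,x_3$ are the numbers of charges of the four kinds, this gives
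$$x_0+5x_1+25x_2+125x_3=156.$$
Each $x_i$ is at most 4, so they all equal 1. Hence exactly one auditor and one node were admitted, and their labels cancel. This proves the claim.

In a ``yes'' instance, we follow the policy of Proposition \ref{pr:audit}(a). After a match we incur the two final charges, and otherwise we use the filler. The cost is always $\Delta$ or $\Delta-1$, and equals $\Delta$ with probability at least $1-\delta$. In a ``no'' instance, the cost equals $\Delta$ with probability at most $1-\rho\delta$.

Apply Proposition \ref{pr:anchor}, with a polynomial horizon long enough to run every arm to its end. Since $\varphi(1-\delta)\le\delta/4$ and $\varphi(1-\rho\delta)\ge3\rho\delta/16=C\delta/4$, we can take $v=\delta/4$.\qed

\medskip
In particular, there are fixed $K$ and fixed positive $\epsilon$ and $\nu$ for which computing an $(\epsilon,\nu)$-approximation is PSPACE-hard.

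\subsection{Other Criteria}\label{s:other}

The horizon played no role in Theorem \ref{th:main}. If we use the horizon to compare the labels, hardness extends to criteria that always prefer a larger reward.

\begin{theorem}\label{th:all}
There is an absolute constant $\kappa>0$ such that, for every $\rho\ge1$, the following holds for some constant $\delta>0$. Given a bandit with rewards in $\{0,1\}$ and an integer $w$ that its total reward never exceeds, it is PSPACE-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some policy obtains $w$ with probability at least $1-\delta$;
\item[(ii)] every policy obtains at most $w-\kappa T$ with probability at least $\rho\delta$.
\end{itemize}
The upper bound $w$ and case (ii) hold even for policies that are allowed $(1+\kappa)T$ steps.
\end{theorem}

\pf Take the arms of Proposition \ref{pr:audit}. Let $Z$ be a polynomial upper bound on the total number of activations they can make from nonterminal states, and let $L=3Z$. A \emph{wait} is a deterministic sequence of activations with zero reward.

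We insert a wait just before admission, of length $6\Lambda L$ for an auditor and $4\Lambda L$ for a node that leaves its program. These waits convey no information, so Proposition \ref{pr:audit} remains valid. An auditor with label $a$ then waits for $aL$ activations, and pays 1 on each of the next $(4\Lambda+2a)L$. A node with label $a'$ waits for $(\Lambda-a')L$ activations, and pays 1 on each of the next $(3\Lambda-2a')L$. Let
$$T=18\Lambda L+Z,\qquad w=7\Lambda L,\qquad \kappa=\frac ZT=\frac1{54\Lambda+1}.$$
When the policy of Proposition \ref{pr:audit}(a) produces a match, its waits take $11\Lambda L$ steps and its payments take $7\Lambda L$ steps. It therefore collects $w$ within the horizon.

Now consider any history of at most $T+Z$ steps, with total reward $W$. If three arms or two auditors are admitted, their waits take at least $12\Lambda L$ steps, so $W\le6\Lambda L+2Z$. If the only arms that pay are at most two nodes, or a single auditor, then $W\le6\Lambda L$. Both bounds are at most $w-Z$.

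In the remaining case, exactly one auditor and one node are admitted, and both pay. Counting first the available payments, and then the time left after the waits, we obtain
$$W\le\min\big\{w+2(a-a')L,\ \ w-(a-a')L+2Z\big\}.$$
This is at most $w$ if $a=a'$, and at most $w-Z$ otherwise. Thus $W\le w$ always, and $W\le w-\kappa T$ unless there is a match. Proposition \ref{pr:audit} completes the proof.\qed

\begin{corollary}
Let $\Phi$ be a functional of the distribution of a random variable $X$ with values in $[0,1]$. Suppose that for some constant $C\geq 0$, all such $X$, and all $x\in[0,1]$,
$$x-C\,\P(X\ne x)\ \le\ \Phi(X)\ \le\ \E[X].$$
Then there is a constant $c>0$ such that approximating the optimal value of $\Phi(W_T/T)$ within $c$ is PSPACE-hard, for bandits with rewards in $\{0,1\}$.
\end{corollary}

\pf Apply Theorem \ref{th:all} with $\rho=(C+1)/\kappa$. The optimal value is at least $w/T-C\delta$ in case (i), and at most $w/T-(C+1)\delta$ in case (ii). Take $c=\delta/3$.\qed

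\medskip
The corollary applies to $\E[X]-b\,\var(X)$ for every fixed $b\ge0$, with $C=1+b$. It applies to the conditional value-at-risk, that is, the average of the worst fraction $u$ of outcomes, with $C=1/u$. The case $b=0$ shows that the constant-factor algorithms for finite horizon superprocesses (Ma, 2018) cannot be improved to an approximation scheme unless P=PSPACE. By the last statement of Theorem \ref{th:all}, a small relative extension of the horizon does not help.

\section{Conclusions}\label{s:concl}

Independence of the arms does not make mean-variance optimization tractable. For Markov chain arms the problem is strongly PSPACE-complete, and for arms with actions it is PSPACE-hard at constant accuracy.

The lower bounds in case (ii) of Theorems \ref{th:chain} and \ref{th:main} hold for every horizon, and the policies in case (i) need only polynomially many steps. Both hardness results therefore persist, with slightly smaller gaps, if the process instead stops after each step with a sufficiently small inverse polynomial probability. For Markov chain arms, maximizing the expected reward in that model is exactly the problem solved by the Gittins index.

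The constants in Section \ref{s:approx} are very small, and we have not tried to improve them. Our arguments leave the following questions open.
\begin{itemize}
\item[(a)] For Markov chain arms, is there an approximation scheme whose running time is polynomial for each fixed accuracy? Our exchanges require actions, and Theorem \ref{th:chain} only excludes a polynomial dependence on the inverse accuracy.
\item[(b)] Does hardness hold for the variance of a discounted sum of rewards? In that model a policy can adjust a cost finely by postponing it, which defeats our use of exact totals.
\item[(c)] What is the best approximation ratio achievable in polynomial time for the expected reward of a finite horizon superprocess?
\end{itemize}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Awerbuch, B. (1985). Complexity of network synchronization. \emph{Journal of the ACM}, 32(4).
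\item Banks, J. S., \& Sundaram, R. K. (1994). Switching costs and the Gittins index. \emph{Econometrica}, 62(3).
\item Bhalgat, A., Goel, A., \& Khanna, S. (2011). Improved approximation results for stochastic knapsack problems. In \emph{Proceedings of SODA}.
\item Condon, A., Feigenbaum, J., Lund, C., \& Shor, P. (1997). Random debaters and the hardness of approximating stochastic functions. \emph{SIAM Journal on Computing}, 26(2).
\item Dean, B. C., Goemans, M. X., \& Vondr\'ak, J. (2004). Approximating the stochastic knapsack problem: The benefit of adaptivity. In \emph{Proceedings of FOCS}.
\item Denardo, E. V., Park, H., \& Rothblum, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. \emph{Mathematics of Operations Research}, 32(2).
\item Dinur, I. (2007). The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3).
\item Dwork, C., Peleg, D., Pippenger, N., \& Upfal, E. (1988). Fault tolerance in networks of bounded degree. \emph{SIAM Journal on Computing}, 17(5).
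\item Fu, H., Li, J., \& Liu, D. (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In \emph{Proceedings of STOC}.
\item Fu, H., Li, J., \& Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. In \emph{Proceedings of ICALP}.
\item Gemmell, P., \& Naor, M. (1993). Codes for interactive authentication. In \emph{Proceedings of CRYPTO}.
\item Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B}, 41(2).
\item Gupta, A., Krishnaswamy, R., Molinaro, M., \& Ravi, R. (2011). Approximation algorithms for correlated knapsacks and non-martingale bandits. In \emph{Proceedings of FOCS}.
\item Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. \emph{Mathematics of Operations Research}, 43(3).
\item Mannor, S., \& Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. arXiv:1104.5601.
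\item Naor, M., Segev, G., \& Smith, A. (2008). Tight bounds for unconditional authentication protocols in the manual channel and shared key models. \emph{IEEE Transactions on Information Theory}, 54(6).
\item Papadimitriou, C. H., \& Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2).
\item Piribauer, J., Sankur, O., \& Baier, C. (2022). The variance-penalized stochastic shortest path problem. In \emph{Proceedings of ICALP}. arXiv:2204.12280.
\item Sani, A., Lazaric, A., \& Munos, R. (2012). Risk-aversion in multi-armed bandits. In \emph{Proceedings of NIPS}. arXiv:1301.1936.
\item Vakili, S., \& Zhao, Q. (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
\item Whittle, P. (1980). Multi-armed bandits and the Gittins index. \emph{Journal of the Royal Statistical Society, Series B}, 42(2).
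\end{list}

\end{document}
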